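\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Ass}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sm}{sm}

\begin{document}
\title{Noisy Gradient Methods Are Optimal among All Differentially Private Algorithms for High-Dimensional Non-Convex Learning with Similar Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small an $(\epsilon,\delta)$-differentially private algorithm can make the gradient of an average of $N$ smooth non-convex losses on $\R^d$, when the losses are similar and the dimension is high. Let the losses be $L$-smooth with initial gap $\Delta$, let their gradients and Hessians differ by at most $\sigma$ and $\beta$, and put $\gamma=\sqrt{d\log(1/\delta)}/(N\epsilon)$. In an explicit parameter range with $\gamma\gg1$, the optimal gradient norm is
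\[
\tilde\Theta\Big(\min\big\{(L\Delta\sigma^2\gamma^2)^{1/4},\ (\beta\Delta\sigma\gamma^2)^{1/3}\big\}\Big).
\]
These are the rates of noisy gradient descent and of its variance-reduced version. The lower bound uses the standard notion of adjacency and places no restriction on the algorithm: a trusted curator may inspect every individual loss, compute without limit, and release only one point. Hence the price of composing the gradient steps cannot be avoided, even by hiding all iterates. The proof combines a fingerprinting lemma on graphs of large girth with a family of losses that reuses the same coordinates for many successive estimation tasks.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rivate} training of a non-convex model is usually posed as the search for an approximate stationary point of
\begin{equation}\label{problem}
f(x)\triangleq\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\R^d,
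\end{equation}
where each $f_i$ is the loss of one protected unit. In a network of $n$ nodes with $J$ samples each, a unit is either a sample ($N=nJ$) or a whole node ($N=n$). For a differential privacy (DP) budget $(\epsilon,\delta)$, the known guarantees are expressed through
\begin{equation}\label{gamma}
\gamma\triangleq\frac{\sqrt{d\Lambda}}{N\epsilon},\qquad \Lambda\triangleq\log\frac1\delta .
\end{equation}

Noisy gradient descent reaches squared gradient norm $\mathcal O(\gamma)$~\cite{wang2017}. Zhu \textit{et al.}~\cite{zhu2025} recently showed that the decentralized form of this bound survives directed links and compressed messages. They call their bound tight because it matches that of other algorithms. The underlying question is whether \emph{any} private algorithm can do better.

These bounds come from composition. If one private gradient has error $\sigma\gamma$ and the method needs $T$ of them, then each has error $\sigma\gamma\sqrt T$. This accounting protects all $T$ iterates, although only one is released, and for convex losses the extra factor can be removed up to logarithms~\cite{arora2023}. For non-convex losses, the known lower bound is still the one for a single gradient~\cite{arora2023,lowy2024}. The obstacle is that the output has only $d$ coordinates, whereas the $T$ gradients have $Td$.

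This paper shows that the whole factor $\sqrt T$ is necessary when the losses are similar and $d\gg N^2\epsilon^2$. The latter condition is typical of node-level privacy for a large model. The contributions are as follows.
\begin{itemize}
\item \textbf{A lower bound for all algorithms.} Every $(\epsilon,\delta)$-DP algorithm has error $\Omega(\sigma\gamma\sqrt T)$ (Theorem~\ref{thm_lower}). There is no oracle model, no limit on computation or communication, and no restriction on how individual losses are used. To our knowledge, this is the first lower bound of this generality that recovers the full composition factor.

\item \textbf{Matching rates.} Under gradient similarity alone, the optimal squared gradient norm is $\tilde\Theta(\sigma\gamma\sqrt{L\Delta})$. Under sufficiently strong Hessian similarity, the optimal gradient norm is $\Theta((\beta\Delta\sigma\gamma^2)^{1/3})$, with no logarithmic gap even in $\delta$ (Corollary~\ref{cor}).

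\item \textbf{New tools.} We prove that privately locating a point in a cubic graph is expensive even if any forest containing the point is an acceptable answer. We then construct smooth losses whose stationary points solve $T$ such tasks in the dimension needed for one.
\end{itemize}
The bounds match for $T$ up to about $\gamma$. They do not settle the classical Lipschitz regime $\gamma\leqslant1$; see Remark~\ref{rem_scope}.

\section{Related Works}
\subsection{Upper bounds for private non-convex learning}
Gradient perturbation~\cite{abadi2016} gives gradient norm $\mathcal O(\gamma^{1/2})$ for smooth Lipschitz losses~\cite{wang2017}. Variance reduction improves this to $\tilde{\mathcal O}(\gamma^{2/3})$~\cite{arora2023,tran2022,murata2023}. Lowy \textit{et al.}~\cite{lowy2024} obtain a further improvement for $d<N\epsilon$ by a warm start from the exponential mechanism on a bounded set. Their result shows that a general lower bound must also handle algorithms that search the whole space. Versions without a trusted server appear in~\cite{lowy2023,zhu2025}.

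Bounds on gradient and Hessian dissimilarity are common in decentralized and federated optimization~\cite{lian2017,karimireddy2020}. Our upper bound adapts known methods to these assumptions. It combines the filtering idea of FriendlyCore~\cite{tsfadia2022} with private SPIDER~\cite{fang2018,arora2023}.

\subsection{Lower bounds and tools}
Arora \textit{et al.}~\cite{arora2023} prove an $\Omega(\min\{1,\gamma\})$ bound by reduction from mean estimation. They also argue informally that methods built on private gradient oracles cannot beat $\gamma^{2/3}$. Tight bounds are raised as an open problem in~\cite{lowy2023,lowy2024}. Annamalai~\cite{annamalai2024} shows that hiding the iterates of DP-SGD need not improve its privacy. That result concerns one algorithm and gives no utility lower bound.

Our proof borrows several ideas. The correlation attack and its arcsine prior come from fingerprinting codes~\cite{tardos2008,bun2014,dwork2015}, and the use of group privacy to gain $\sqrt\Lambda$ comes from~\cite{steinke2016}. Bounded flows of positive divergence are a classical witness of non-amenability~\cite{block1992}. Our graph is a lower-dimensional variant of the lifts used in~\cite{ags2012,ostrovskii2012} to embed graphs of large girth. Chains of gated terms come from oracle lower bounds~\cite{carmon2020}, and maxima are smoothed as in~\cite{nesterov2005}.

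\section{Algorithm Development}
\textbf{Model.} An input is a list $(f_1,\dots,f_N)$ of continuously differentiable functions on $\R^d$. An algorithm is any randomized map from inputs to points $\hat x\in\R^d$. For a function $h$, write
\[
|h|_0=\sup|h|,\quad |h|_1=\sup\|\nabla h\|,\quad |h|_2=\mathrm{Lip}(\nabla h),
\]
and $\|h\|_*=\max\{|h|_0,|h|_1,|h|_2\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{Ass}[Smoothness and Initial Gap]\label{ass_smooth}
For all $i$ we have $|f_i|_2\leqslant L$, and $f(0)-\inf f\leqslant\Delta$.
\end{Ass}

\begin{Ass}[Similarity]\label{ass_similar}
For all $i$ and $j$,
\begin{equation}\label{similar}
|f_i-f_j|_1\leqslant\sigma\quad\text{and}\quad|f_i-f_j|_2\leqslant\beta .
\end{equation}
\end{Ass}

For $\beta=2L$, the second inequality follows from smoothness. An input satisfying both assumptions is called \emph{admissible}.

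\begin{Def}[$(\epsilon,\delta)$-DP]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
\[
\Pr[\mathcal M(S)\in E]\leqslant e^\epsilon\Pr[\mathcal M(S')\in E]+\delta
\]
for every event $E$ and all inputs $S,S'$ that differ in one entry.
\end{Def}

\begin{Ass}[Privacy Budget]\label{ass_budget}
We have $\epsilon\leqslant1$, $0<\delta\leqslant N^{-2}$ and $N\epsilon\geqslant C\max\{1,\Lambda\}$ for a sufficiently large $C$.
\end{Ass}

Let $\alpha^*$ be the infimum, over $(\epsilon,\delta)$-DP algorithms, of the supremum of $\E\|\nabla f(\hat x)\|$ over admissible inputs. It is governed by
\begin{equation}\label{Tdef}
T_1\triangleq\frac{\sqrt{L\Delta}}{\sigma\gamma},\quad
T_2\triangleq\Big(\frac{\beta\Delta}{\sigma^2\gamma}\Big)^{2/3},\quad
T^*\triangleq\min\{T_1,T_2\}.
\end{equation}
Here $T_1$ and $T_2$ are the numbers of fresh gradients used without and with variance reduction.

Algorithm~\ref{alg} supplies the upper bound. Lines 1--4 make it private on all inputs and have no effect on admissible ones. With $\bar T=\max\{1,T^*\}$ and a large absolute constant $C_1\geqslant1$, set
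\[
\alpha=C_1\sigma\gamma\sqrt{\bar T},\qquad \eta=\alpha/L,\qquad t_{\max}=\lceil L\Delta/\alpha^2\rceil .
\]
Take $q=1$ if $T^*=T_1$, and $q=\lceil\sigma/(\beta\eta)\rceil$ otherwise.

\begin{algorithm}[t]
\caption{Filtered noisy gradient method}\label{alg}
\begin{algorithmic}[1]
\State Let $N_i$ be the number of $j$ for which \eqref{similar} holds. Set $\omega_i=(4N_i/N-3)_+$ and $\Omega=\sum_i\omega_i$.
\State Draw $Z\in[-\frac N4,\frac N4]$ with density $\propto e^{-\epsilon|Z|/10}$.
\State If $\Omega+Z<3N/4$, return $0$.
\State Set $\bar f=\sum_i\omega_if_i/\Omega$ and $x^0=0$.
\For{$t=0,\dots,t_{\max}-1$}
\If{$q$ divides $t$}
\State $g^t=\nabla\bar f(x^t)+\mathcal N(0,\frac{\alpha^2}{d}\mathbb I_d)$
\Else
\State $g^t=g^{t-1}+\nabla\bar f(x^t)-\nabla\bar f(x^{t-1})+\mathcal N(0,\frac{\alpha^2}{dq}\mathbb I_d)$
\EndIf
\State $x^{t+1}=x^t-\eta g^t/\|g^t\|$
\EndFor
\State Return one of $x^0,\dots,x^{t_{\max}-1}$ uniformly at random.
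\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We first analyze Algorithm~\ref{alg} and then prove the lower bound. Assumption~\ref{ass_budget} is in force throughout.

\begin{Pro}[Privacy Guarantee]
Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP.
\end{Pro}

\begin{proof}
If $t_{\max}=1$, the output is $0$. So assume $1<t_{\max}\leqslant2L\Delta/\alpha^2$. Consider two inputs that differ at index $i_0$. Every other weight changes by at most $4/N$, so $\Omega$ changes by at most $5$. The test in line 3 is therefore $(\epsilon/2,\delta/2)$-DP, because an end interval of length $5$ has mass at most $e^{-\epsilon(N/4-5)/10}\leqslant\delta/2$.

If $\Omega<N/2$ for both inputs, both return $0$. Otherwise, view the weights as measures on functions. They differ by at most $6$ in $\ell_1$, and by at most $24/N$ after normalization. Any two functions of positive weight, from either input, are both similar to some $f_j$ with $j\neq i_0$. Hence the two weighted averages satisfy
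\[
|\bar f-\bar f'|_1\leqslant24\sigma/N,\qquad|\bar f-\bar f'|_2\leqslant24\beta/N .
\]
Adaptively chosen Gaussian mechanisms with sensitivities $s_t$ and variances $v_t$ are together $(\varrho+2\sqrt{\varrho\log(2/\delta)},\delta/2)$-DP, where $\varrho=\sum_ts_t^2/(2v_t)$~\cite{bun2016}. Here
\[
\varrho\leqslant\frac{288d}{N^2\alpha^2}\Big[\Big(\frac{t_{\max}}q+1\Big)\sigma^2+\mathbf 1_{q>1}\,t_{\max}q\beta^2\eta^2\Big].
\]
If $T^*=T_1$, then $t_{\max}\leqslant2\bar T$. Otherwise $t_{\max}\beta\eta/\sigma\leqslant2\bar T$, and $q\leqslant2\sigma/(\beta\eta)$ whenever $q>1$. In both cases the bracket is at most $7\sigma^2\bar T$, so $\varrho\leqslant2016\epsilon^2/(C_1^2\Lambda)$. For large $C_1$ the loop is $(\epsilon/2,\delta/2)$-DP, and composition with the test finishes the proof.
\end{proof}

\begin{Thm}[Utility Guarantee]\label{thm_upper}
On every admissible input, Algorithm~\ref{alg} satisfies $\E\|\nabla f(\hat x)\|\leqslant5C_1\sigma\gamma\sqrt{\bar T}$.
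\end{Thm}

\begin{proof}
All weights equal $1$, so the test passes and $\bar f=f$. The error $e^t=g^t-\nabla f(x^t)$ is the sum of the noises since the last restart, so $\E\|e^t\|^2\leqslant2\alpha^2$. Smoothness gives
\[
f(x^{t+1})\leqslant f(x^t)-\eta\|\nabla f(x^t)\|+2\eta\|e^t\|+L\eta^2/2 .
\]
Averaging over $t$ bounds $\E\|\nabla f(\hat x)\|$ by $\Delta/(\eta t_{\max})+2\sqrt2\alpha+\alpha/2\leqslant5\alpha$.
\end{proof}

The lower bound rests on two propositions. In both, $\mathcal H$ is a finite simple $3$-regular graph with vertex set $V$. A subset of $V$ is \emph{acyclic} if it induces a forest. Two tuples of vertices are \emph{close} if their entries are equal or adjacent in every position.

\begin{Pro}[Hard Family]\label{pro_family}
There are absolute constants $B,C_0,c_0>0$ with the following property. Let $m\geqslant1$ be an integer, $T=2^m$, and let $\ell_0\geqslant400T^3m^4$ be a multiple of $T$. Then there are a graph $\mathcal H$, a dimension $D\leqslant3B\ell_0$, functions $F_z:\R^D\to\R$ for $z\in V^T$, and acyclic sets $U_1(x),\dots,U_T(x)$ depending measurably on $x\in\R^D$, such that:
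\begin{enumerate}
\item[(i)] $F_z(0)\leqslant C_0T$, $F_z\geqslant-C_0$ and $|F_z|_2\leqslant C_0m^2$.
\item[(ii)] If $z,z'$ are close, then $|F_z-F_{z'}|_1$ and $|F_z-F_{z'}|_2$ are at most $C_0/\sqrt{\ell_0}$.
\item[(iii)] If $\|\nabla F_z(x)\|\leqslant c_0$, then for every $j$ the set $U_j(x)$ contains $z_j$ and its three neighbors.
\end{enumerate}
\end{Pro}

The proof is in the appendix. The important feature is that neither the dimension nor the bound in (ii) has a factor depending on $T$.

Next, fix an orientation of each edge of $\mathcal H$ and draw $z^1,\dots,z^M\in V^R$ as follows. For each position $r\leqslant R$, independently choose a uniform edge $e_r=(a_r,b_r)$ and a uniform $t_r\in[0,1]$. Given these, draw all entries independently with
\begin{equation}\label{prior}
z^i_r=\begin{cases}b_r&\text{with probability }\sin^2(\pi t_r/2),\\ a_r&\text{otherwise.}\end{cases}
\end{equation}
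Any two of the tuples $z^i$ are close.

\begin{Pro}[Fingerprinting on a Graph]\label{pro_finger}
Let a mechanism map $(z^1,\dots,z^M)$ to acyclic sets $U_1,\dots,U_R$. Suppose it is $(\Lambda/4,\delta')$-DP with respect to replacing one $z^i$, where $p\triangleq2e^{-3\Lambda/4}+\delta'\leqslant1/(36M)$. If, under \eqref{prior},
\begin{equation}\label{cover}
\frac1R\sum_{r=1}^R\Pr[a_r,b_r\in U_r]\geqslant\frac34,
\end{equation}
then $R<3000M^2\Lambda$.
\end{Pro}

\begin{proof}
For every acyclic set $U$, fix a root in each component. If $\theta\in U$ is not a root, let $\phi_U(\theta,e)=2$ for the edge $e$ to its parent and $\phi_U(\theta,e)=-1$ for its other two edges. At all other vertices let $\phi_U(\theta,e)=0$. Thus
\begin{equation}\label{conserve}
\sum_{e\ni\theta}\phi_U(\theta,e)=0\quad\text{for every }\theta\in V .
\end{equation}
For $e=(a,b)$ define
\[
\Phi_{U,e}(t)=t\,\phi_U(b,e)-(1-t)\,\phi_U(a,e)\in[-2,2].
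\]
Its slope is $\phi_U(a,e)+\phi_U(b,e)$. If $a,b\in U$, one is the parent of the other and the slope is at least $1$. Otherwise it is at least $-1$. Write $\Phi_r=\Phi_{U_r,e_r}(t_r)$, and let $\dot\Phi_r$ be the corresponding slope. By \eqref{cover}, $\sum_r\E\dot\Phi_r\geqslant R/2$.

Let $\chi^i_r$ be the derivative in $t_r$ of the log-probability of the observed $z^i_r$. It equals $\pi\cot(\pi t_r/2)$ at $b_r$ and $-\pi\tan(\pi t_r/2)$ at $a_r$, so it has conditional mean $0$ and variance $\pi^2$.

Fix $r$ and put $g_e(t)=\E[\Phi_r\mid e_r=e,\,t_r=t]$, a smooth function of $t$. At $t\in\{0,1\}$, all entries in position $r$ equal one endpoint $\theta$ of $e$. The law of $U_r$ then depends on $\theta$ but not on $e$. Hence \eqref{conserve} gives $\sum_e(g_e(1)-g_e(0))=0$. Writing this as $\sum_e\int_0^1g_e'(t)\,dt=0$, we get $\E\dot\Phi_r+\sum_i\E[\Phi_r\chi^i_r]=0$. Therefore
\begin{equation}\label{corr_lower}
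\sum_{i=1}^M\Big|\E\sum_r\Phi_r\chi^i_r\Big|\geqslant\frac R2 .
\end{equation}

Now fix $i$. Given all $(e_r,t_r)$, draw two further independent copies $\tilde z,\hat z$ of $z^i$, and let $\tilde\chi_r$ be the scores of $\tilde z$. Put $X_r=\chi^i_r-\tilde\chi_r$. Then
\[
\E\sum_r\Phi_r\chi^i_r=\E\sum_r\Phi_rX_r,\qquad\E\|X\|^2=2\pi^2R .
\]
Condition on all $(e_r,t_r,|X_r|)$. If the mechanism is run with $\hat z$ in place of $z^i$, the signs of the nonzero $X_r$ are uniform, mutually independent, and independent of the output. Hoeffding's inequality then gives
\[
\Pr\Big[\Big|\sum_r\Phi_rX_r\Big|>2\|X\|\sqrt{2\Lambda}\Big]\leqslant2e^{-\Lambda}.
\]
Apply DP for each fixed value of the inputs and of $\tilde z,\hat z$. It follows that the same event has conditional probability at most $p$ in the real run. Since $|\sum_r\Phi_rX_r|\leqslant2\|X\|\sqrt R$ always,
\begin{align*}
\E\Big|\sum_r\Phi_rX_r\Big|&\leqslant2\,\E\|X\|\,\big(\sqrt{2\Lambda}+p\sqrt R\big)\\
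&\leqslant4\pi\sqrt{R\Lambda}+9pR .
\end{align*}
Together with \eqref{corr_lower}, this gives $R/2\leqslant4\pi M\sqrt{R\Lambda}+R/4$. Hence $R\leqslant256\pi^2M^2\Lambda<3000M^2\Lambda$.
\end{proof}

We can now prove the main result.

\begin{Thm}[Lower Bound for All Algorithms]\label{thm_lower}
There are absolute constants $c,C>0$ such that the following holds. Let $T_0\geqslant1$ satisfy
\begin{gather}
T_0\log(2T_0)\leqslant T_1,\qquad T_0\leqslant T_2,\label{cond1}\\
CT_0\log^2(2T_0)\leqslant\gamma,\qquad T_0\leqslant N^2\epsilon^2/\Lambda.\label{cond2}
\end{gather}
Then every $(\epsilon,\delta)$-DP algorithm has an admissible input on which
\[
\E\|\nabla f(\hat x)\|\geqslant c\,\sigma\gamma\sqrt{T_0}.
\]
\end{Thm}

\begin{proof}
\emph{Parameters.} Let $T=2^m\in(T_0,2T_0]$, so that $1\leqslant m\leqslant\log_2(2T_0)$. Put $h=\lfloor\Lambda/(4\epsilon)\rfloor\geqslant1$. Split the $N$ units into $M=\lceil N/h\rceil\leqslant16N\epsilon/\Lambda$ groups of size at most $h$. Let $k=\lceil3000M^2\Lambda/T\rceil$ and $R=kT$. The second condition in \eqref{cond2} gives
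\[
k\leqslant\frac{CN^2\epsilon^2}{\Lambda T}=\frac{Cd}{\gamma^2T}.
\]
Let $\ell_0$ be the largest multiple of $T$ with $3Bk\ell_0\leqslant d$. If the constant in \eqref{cond2} is large enough, then
\[
\ell_0\geqslant c\gamma^2T\geqslant400T^3m^4,\qquad C_0/\sqrt{\ell_0}\leqslant c_0/2 .
\]
Take the family of Proposition~\ref{pro_family}.

\emph{The input.} Divide the first $kD$ coordinates of $x\in\R^d$ into blocks $x_{[1]},\dots,x_{[k]}\in\R^D$. Likewise, divide $z\in V^R$ into blocks $z_{[1]},\dots,z_{[k]}\in V^T$. For a small absolute constant $c_2$, define
\begin{gather*}
\alpha_0=c_2\sigma\gamma\sqrt T,\qquad\zeta=\max\{C_0\alpha_0m^2/L,\ \sigma/\beta\},\\
f_z(x)=\frac{\alpha_0\zeta}{k}\sum_{s=1}^kF_{z_{[s]}}\big(\sqrt k\,x_{[s]}/\zeta\big).
\end{gather*}
Draw $z^1,\dots,z^M$ by \eqref{prior}, and give the loss $f_{z^i}$ to every unit of group $i$.

This input is always admissible. By (i), $|f_z|_2\leqslant C_0m^2\alpha_0/\zeta\leqslant L$. By (ii), close tuples satisfy
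\[
|f_z-f_{z'}|_1\leqslant\frac{C_0\alpha_0}{\sqrt{\ell_0}}\leqslant\sigma,\qquad|f_z-f_{z'}|_2\leqslant\frac\sigma\zeta\leqslant\beta .
\]
By (i) and \eqref{cond1}, the initial gap is at most
\[
2C_0\alpha_0\zeta T\leqslant Cc_2\max\Big\{\frac{\sigma^2\gamma^2T^2m^2}{L},\frac{\sigma^2\gamma T^{3/2}}{\beta}\Big\}\leqslant\Delta .
\]

\emph{Decoding.} Suppose that $\E\|\nabla f(\hat x)\|\leqslant c_0\alpha_0/8$ on every admissible input. Let $\hat y_s=\sqrt k\,\hat x_{[s]}/\zeta$. Let $\bar F_s$ be the average of the functions $F_{z^i_{[s]}}$, weighted by group size. Then
\[
\|\nabla f(\hat x)\|^2=\frac{\alpha_0^2}{k}\sum_s\|\nabla\bar F_s(\hat y_s)\|^2 .
\]
By the Cauchy--Schwarz and Markov inequalities, the expected fraction of blocks with $\|\nabla\bar F_s(\hat y_s)\|\leqslant c_0/2$ is at least $3/4$. In such a block, (ii) gives $\|\nabla F_{z^1_{[s]}}(\hat y_s)\|\leqslant c_0$. By (iii), each of the sets $U_j(\hat y_s)$ then contains both endpoints of the edge in its position. The $R$ sets $U_j(\hat y_s)$ thus satisfy \eqref{cover}.

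\emph{Privacy.} Replacing one $z^i$ changes at most $h$ units. By group privacy, the decoded sets are $(\Lambda/4,\delta')$-DP with
\[
\delta'=\delta\,\frac{e^{h\epsilon}-1}{e^\epsilon-1}\leqslant\frac{\delta^{3/4}}{\epsilon}.
\]
Assumption~\ref{ass_budget} gives $Mp\leqslant48N\delta^{3/4}/\Lambda\leqslant1/36$. Proposition~\ref{pro_finger} now yields $R<3000M^2\Lambda$, contradicting the choice of $k$.
\end{proof}

\begin{Cor}[Optimal Utility]\label{cor}
Let $\gamma\geqslant C$ and $1\leqslant T^*\leqslant\min\{\gamma,N^2\epsilon^2/\Lambda\}$. Then
\[
\frac{c}{\log(2T^*)}\leqslant\frac{\alpha^*}{\min\{(L\Delta\sigma^2\gamma^2)^{1/4},(\beta\Delta\sigma\gamma^2)^{1/3}\}}\leqslant C .
\]
If $T_0=T_2$ satisfies the hypotheses of Theorem~\ref{thm_lower}, then $\alpha^*=\Theta((\beta\Delta\sigma\gamma^2)^{1/3})$.
\end{Cor}

\begin{proof}
The denominator equals $\sigma\gamma\sqrt{T^*}$. For the first claim, combine Theorem~\ref{thm_upper} with Theorem~\ref{thm_lower} at $T_0=\max\{1,cT^*/\log^2(2T^*)\}$. For the second, take $T_0=T_2$.
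\end{proof}

\begin{Rem}
With $\beta=2L$, the corollary gives $(\alpha^*)^2=\tilde\Theta(\sigma\sqrt{L\Delta d\Lambda}/(N\epsilon))$. This is the form of the centralized baseline used in~\cite{zhu2025}, with $\sigma$ in place of the gradient bound. For example, let $L=\Delta=1$, $\sigma=\gamma^{-2}$ and $\gamma\leqslant N^2\epsilon^2/\Lambda$. One gradient can then be estimated with error $\mathcal O(\gamma^{-1})$, while $\alpha^*=\tilde\Theta(\gamma^{-1/2})$. A curator can simulate any network protocol, so Theorem~\ref{thm_lower} also applies to decentralized methods with a private output, whatever their topology or compressor.
\end{Rem}

\begin{Rem}\label{rem_scope}
Condition \eqref{cond2} is a real restriction. It requires $\gamma\gg1$, so the dissimilarity $\sigma$ is much smaller than the attainable gradient norm. If only a Lipschitz constant $G$ is known, then $\sigma=2G$, and the bounds of~\cite{arora2023} are informative only for $\gamma\leqslant1$. We prove no lower bound in that regime. We also do not address the additional factor $\sqrt n$ that per-node noise introduces in~\cite{zhu2025}.
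\end{Rem}

\section{Conclusion}
For similar losses in high dimension, we have shown that noisy gradient descent and its variance-reduced version are optimal among all differentially private algorithms, up to at most one logarithmic factor. In this regime, a single stationary point costs as much privacy as the whole sequence of gradients used to find it. Whether the same holds when the losses differ by more than the target accuracy remains to be determined.

\appendix
This appendix proves Proposition~\ref{pro_family}. The function $F_z$ has $T$ small output registers and one shared workspace. The first unfinished task $j$ pulls the workspace toward a coarse encoding of $z_j$. The encoding is then passed through $m$ registers, each half as long as the previous one, and ends in output register $j$. Each register is held near its target by a potential well. The targets of the short registers move quickly with $z_j$, so the main work is to build wells that change much more slowly than their centers.

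Fix the absolute constants
\begin{gather*}
r_3=\tfrac18,\quad\nu_i=r_i^8/32,\quad r_{i-1}=(2^{-29}\nu_i)^{1/3}\quad(i=3,2,1),\\
\tau=r_0^2/32,\qquad\kappa=\tau^2/8 .
\end{gather*}
Note that $r_{i-1}\leqslant2^{-11}r_i$. Let $B\geqslant4$ be an integer with $16(4/B)^{\kappa/2}\leqslant e^{-20}$. For $l=0,\dots,m$, put
\[
\ell_l=\ell_0/2^l\geqslant400,\qquad K_l=B\ell_l,\qquad h_l=1/(2\sqrt{\ell_l}).
\]
Second derivatives of functions with Lipschitz gradients are understood almost everywhere.

\subsection{The graph and its encodings}
For a path $P$ from $a$ to $b$ with $|P|$ edges, write $u(P)=u(b)-u(a)$.

\begin{Lem}\label{lem_graph}
There are a finite $3$-regular graph $\mathcal H$ of girth greater than $10\ell_0$ and maps $u_l:V\to\{\pm h_l\}^{K_l}$, $0\leqslant l\leqslant m$, such that:
\begin{enumerate}
\item[(a)] $u_{l+1,i}=h_{l+1}\,u_{l,i}\,u_{l,i+K_{l+1}}/h_l^2$ for each coordinate $i$.
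\item[(b)] If $P,P'$ are edge-disjoint subpaths of a path with at most $4\ell_l$ edges, then
\begin{gather*}
|P|/\ell_l-\kappa\leqslant\|u_l(P)\|^2\leqslant|P|/\ell_l,\\
|\ip{u_l(P)}{u_l(P')}|\leqslant\kappa .
\end{gather*}
\end{enumerate}
\end{Lem}

\begin{proof}
Take a finite $3$-regular graph of girth greater than $10\ell_0$~\cite{erdos1963}. Give its edges independent uniform colors modulo $K_0$. The \emph{$l$-color} of an edge is its color modulo $K_l$. Call a path with $4\ell_l$ edges \emph{bad} if more than $\kappa\ell_l$ of its edges share their $l$-color with another of its edges. In that case at least $\kappa\ell_l/2$ edges repeat an earlier $l$-color, which has probability at most
\[
2^{4\ell_l}(4/B)^{\kappa\ell_l/2}\leqslant e^{-20\ell_l}.
\]

The Lov\'asz local lemma~\cite{alon2016} says that all bad events can be avoided if they have weights $x_E\in(0,1)$ with $\Pr[E]\leqslant x_E\prod_{E'}(1-x_{E'})$. The product is over the other events that share an edge with $E$. Give weight $e^{-10\ell_l}$ to the events of level $l$. An edge lies on at most $4\ell_l2^{4\ell_l}\leqslant e^{5\ell_l}$ paths of that level, so the events involving it have total weight at most $\sum_le^{-5\ell_l}\leqslant0.01$. For an event of level $l$, the product is thus at least $e^{-\ell_l}$. Hence some coloring has no bad path.

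Let the vertices of $\mathcal H$ be the pairs $(v,s)$, where $v$ is a vertex of the colored graph and $s\in\{\pm1\}^{K_0}$. Crossing an edge moves $v$ and flips the coordinate of $s$ given by the edge's color. This is a covering graph, so it is $3$-regular and its girth is no smaller. Define
\[
u_{l,i}(v,s)=h_l\prod_{j\equiv i\ (\mathrm{mod}\ K_l)}s_j .
\]
Then (a) holds. The vector $u_l(P)$ has entries $\pm\ell_l^{-1/2}$ at the $l$-colors occurring an odd number of times on $P$, and zeros elsewhere. Every path with at most $4\ell_l$ edges projects into a path with exactly $4\ell_l$ edges, which is not bad. This gives (b).
\end{proof}

\subsection{Slowly changing wells}
Adjacent vertices have encodings at distance $\ell_l^{-1/2}$. The following wells nevertheless differ by only $C/\ell_l$.

\begin{Lem}\label{lem_well}
For each $l$ and $\theta\in V$ there are $W_{l,\theta},Q_{l,\theta}:\R^{K_l}\to[0,1]$ such that, with $w=x-u_l(\theta)$:
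\begin{enumerate}
\item[(a)] Both functions have $\|\cdot\|_*\leqslant C$, and both change by at most $C/\ell_l$ in $\|\cdot\|_*$ when $\theta$ is replaced by a neighbor.
\item[(b)] $\ip{\nabla W_{l,\theta}(x)}{w}\geqslant0$ everywhere, and $\|\nabla W_{l,\theta}(x)\|\geqslant r_1^7/2$ if $r_1\leqslant\|w\|\leqslant r_2$.
\item[(c)] $Q_{l,\theta}(x)=1$ if $\|w\|\leqslant r_1$, and $Q_{l,\theta}(x)=0$ if $\|w\|\geqslant r_2$.
\end{enumerate}
\end{Lem}

\begin{proof}
Drop the index $l$ and write $s=\|w\|$. Until Step 6 we work on the ball $s\leqslant1/4$.

\emph{Step 1: smoothed maxima.} For a finite set $\mathcal P$ of vectors of norm at most $\sqrt B$, and $\mu=\kappa/(2B)$, let
\[
\sm_{\mathcal P}(x)=\max_{g\in\conv\mathcal P}\big\{\ip xg-\tfrac\mu2\|g\|^2\big\}.
\]
Its gradient is the maximizer $g^*$. This is the projection of $x/\mu$ onto $\conv\mathcal P$, so it is $1/\mu$-Lipschitz in $x$. Also,
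\[
0\leqslant\max_{g\in\mathcal P}\ip xg-\sm_{\mathcal P}(x)\leqslant\kappa/4 .
\]
By optimality, $g^*$ is a convex combination of points of $\mathcal P$ that maximize $\ip{x-\mu g^*}{\cdot}$. Each of these maximizes $\ip x\cdot$ over $\mathcal P$ up to an error $\kappa$.

\emph{Step 2: distance to the graph.} Let $\mathcal B$ be the set of vertices within distance $\ell$ of $\theta$, and put
\[
\rho_\theta(x)=\|x\|^2+B/4-2\sm_{u(\mathcal B)}(x).
\]
Since $\|u(a)\|^2=B/4$ for every $a$, we have
\begin{equation}\label{rho}
\min_{a\in\mathcal B}\|x-u(a)\|^2\leqslant\rho_\theta(x)\leqslant s^2+\kappa .
\end{equation}
Moreover, $\nabla\rho_\theta=2(x-g^*)$, where $g^*$ is a convex combination of points $u(a)$, $a\in\mathcal B$, satisfying
\begin{equation}\label{near}
\|x-u(a)\|^2\leqslant s^2+2\kappa .
\end{equation}
Each such $a$ has $\|u(a)-u(\theta)\|\leqslant0.6$, and hence $\dist(\theta,a)\leqslant\ell/2$ by Lemma~\ref{lem_graph}(b).

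Let $\theta'$ be adjacent to $\theta$ and let $s\leqslant1/5$. Then $\|x-u(\theta')\|\leqslant1/4$, so the maximizer for either vertex is feasible for the other. Therefore
\begin{equation}\label{rho_local}
\rho_\theta(x)=\rho_{\theta'}(x)\quad\text{for }s\leqslant1/5 .
\end{equation}

\emph{Step 3: edge terms.} For a directed edge $e$ with tail $b$, let $\mathcal P_e$ be the set of vectors $u(P)$, where $P$ starts with $e$ and $|P|\leqslant\ell$. Put
\[
m_e(x)=\sm_{\mathcal P_e}(x-u(b)).
\]
This function does not depend on $\theta$. Let $\mathcal E_\theta$ consist of the edges directed away from $\theta$ whose \emph{depth} $\dist(\theta,b)$ is less than $\ell$. Define
\[
\Sigma_\theta=\frac1\ell\sum_{e\in\mathcal E_\theta}(m_e-\tau)_+^3,\qquad G_\theta=\rho_\theta^4+2^{24}\Sigma_\theta .
\]
For $e\in\mathcal E_\theta$ and $g\in\conv\mathcal P_e$, Lemma~\ref{lem_graph}(b) gives $|\ip{u(b)-u(\theta)}g|\leqslant\kappa$ and $\|g\|\leqslant1$. Consequently,
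\begin{equation}\label{me}
\max_{g\in\mathcal P_e}\ip wg-2\kappa\leqslant m_e(x)\leqslant\ip w{\nabla m_e(x)}+\kappa .
\end{equation}
In particular, $m_e\leqslant s+\kappa$. Since $\kappa\leqslant\tau$, we also get
\begin{equation}\label{Sigma_radial}
\ip{\nabla\Sigma_\theta}{w}\geqslant3\Sigma_\theta .
\end{equation}

Although $\mathcal E_\theta$ is exponentially large, few terms are active at any point. Suppose that $n'$ edges of the same depth have $m_e(x)>t$, where $t\geqslant\tau$. Paths starting with two different such edges are edge-disjoint and lie on a common path with at most $4\ell$ edges. The vectors $\nabla m_e(x)$ therefore have pairwise inner products at most $\kappa$. By \eqref{me}, each has inner product at least $t/2$ with $w$. Summing them gives $(n't/2)^2\leqslant s^2(n'+n'^2\kappa)$. Since $\kappa\leqslant t^2/8$,
\begin{equation}\label{count}
n'\leqslant8s^2/t^2 .
\end{equation}
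There are $\ell$ depths, so
\begin{equation}\label{Sigma_upper}
\Sigma_\theta\leqslant\int_\tau^{\tau+s}3(t-\tau)^2\,\frac{8s^2}{t^2}\,dt\leqslant24s^3 .
\end{equation}

\emph{Step 4: regularity.} Each term $(m_e-\tau)_+^3$ and its first two derivatives are bounded by $C$, and they vanish where $m_e\leqslant\tau$. By \eqref{count}, at most $8/\tau^2$ terms of each depth are active at any point. Thus $\|G_\theta\|_*\leqslant C$ on the ball $s\leqslant1/4$.

For adjacent $\theta,\theta'$, an edge in exactly one of $\mathcal E_\theta,\mathcal E_{\theta'}$ has depth $0$ or $\ell-1$ in that set. Together with \eqref{rho_local}, this gives
\begin{equation}\label{G_diff}
\|G_\theta-G_{\theta'}\|_*\leqslant C/\ell\quad\text{on the ball }s\leqslant1/5 .
\end{equation}

\emph{Step 5: radial growth.} We claim that, for $r_0\leqslant s\leqslant1/4$,
\begin{equation}\label{growth}
G_\theta\geqslant s^8/16,\qquad\ip{\nabla G_\theta}{w}\geqslant s^8/2 .
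\end{equation}
Suppose first that $\ip w{u(a)-u(\theta)}\leqslant s^2/4$ for all $a\in\mathcal B$. Then $\rho_\theta\geqslant s^2/2$ by \eqref{rho}, and $\ip{\nabla\rho_\theta}w\geqslant s^2$. With \eqref{Sigma_radial}, this proves \eqref{growth}.

Otherwise, some $a\in\mathcal B$ has $\ip w{u(a)-u(\theta)}>s^2/4$, so $\dist(\theta,a)>\ell s^2/16$. Consider the edges of depth at most $\ell s^2/64$ on the path from $\theta$ to $a$. There are at least $\ell s^2/64$ of them. The tail $b$ of each has $\|u(b)-u(\theta)\|\leqslant s/8$, so $\ip w{u(a)-u(b)}\geqslant s^2/8$. By \eqref{me},
\[
m_e-\tau\geqslant s^2/8-2\kappa-\tau\geqslant s^2/16 .
\]
Hence $2^{24}\Sigma_\theta\geqslant64s^8$. On the other hand, \eqref{rho} and \eqref{near} give
\[
|\ip{\nabla\rho_\theta^4}{w}|\leqslant4(2s^2)^3\cdot2\sqrt2\,s^2\leqslant91s^8 .
\]
By \eqref{Sigma_radial}, $\ip{\nabla G_\theta}w\geqslant(192-91)s^8$. This proves \eqref{growth}.

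\emph{Step 6: truncation.} From \eqref{rho}, \eqref{Sigma_upper} and \eqref{growth}, for $i=1,2,3$,
\begin{align*}
s\leqslant r_{i-1}\ &\Longrightarrow\ G_\theta\leqslant2^{29}r_{i-1}^3=\nu_i,\\
r_i\leqslant s\leqslant1/4\ &\Longrightarrow\ G_\theta\geqslant2\nu_i .
\end{align*}
Fix smooth functions $\varphi_W,\varphi_Q:\R\to[0,1]$ as follows. The function $\varphi_W$ is nondecreasing, equals $0$ up to $\nu_1$ and $1$ from $2\nu_3$ on, and has derivative at least $1$ on $[2\nu_1,\nu_3]$. The function $\varphi_Q$ equals $1$ up to $\nu_2$ and $0$ from $2\nu_2$ on.

Set $W_\theta=\varphi_W(G_\theta)$ and $Q_\theta=\varphi_Q(G_\theta)$. Both are constant for $1/8\leqslant s\leqslant1/4$, and we extend them by these constants. Since $W_\theta$ is also constant for $s\leqslant r_0$, parts (b) and (c) follow from \eqref{growth} and the two implications.

For adjacent vertices, $W_\theta-W_{\theta'}$ and $Q_\theta-Q_{\theta'}$ vanish for $s\geqslant1/8+1/20$. Part (a) now follows from Step 4 and the identity
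\[
\varphi(G)-\varphi(G')=(G-G')\int_0^1\varphi'\big(tG+(1-t)G'\big)\,dt .\qedhere
\]
\end{proof}

\subsection{Definition of $F_z$}
Let $r_*=\sqrt B/2\geqslant1$, the common norm of all encodings. Let $H\geqslant0$ be the Huber function with $H(0)=0$ and $\nabla H(\xi)=\xi\min\{1,4r_*/\|\xi\|\}$. Fix a smooth odd $\psi:\R\to[-4,4]$ with $0\leqslant\psi'\leqslant1$ that is the identity on $[-3,3]$ and constant on $[4,\infty)$. Define
\begin{align*}
\Gamma_0(\xi)&=2r_*\,\psi\big(\|\xi\|/(2r_*)\big)\,\xi/\|\xi\|,\\
\Gamma_l(\xi)_i&=h_l\,\psi(\xi_i/h_l)\qquad(l\geqslant1),\\
D_l(\xi)_i&=h_{l+1}\,\psi(\xi_i/h_l)\,\psi(\xi_{i+K_{l+1}}/h_l),\\
I_l(\xi,\xi')&=\ip{\Gamma_{l+1}(\xi')}{D_l(\xi)},
\end{align*}
with $\Gamma_0(0)=0$. We use the following properties.
\begin{itemize}
\item Each Jacobian $\Gamma_l'$ is symmetric and has norm at most $1$. Also, $\|\ip{\Gamma_0(\cdot)}g\|_*\leqslant C\|g\|$ for every $g$.
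\item The map $D_l$ is $8$-Lipschitz and bounded by $C$. By Lemma~\ref{lem_graph}(a), $D_l(u_l(\theta))=u_{l+1}(\theta)$.
\item We have $\|I_l\|_*\leqslant C$. Indeed, $I_l$ is a sum of $K_{l+1}$ terms in disjoint triples of variables. Their values, gradients and Hessians are $\mathcal O(h_l^2)$, $\mathcal O(h_l)$ and $\mathcal O(1)$, respectively.
\item For $u=u_l(\theta)$ and $w=\xi-u$,
\begin{equation}\label{align}
\ip{\nabla H(\xi)-\Gamma_l'(\xi)u}{w}\geqslant\|w\|\min\{\|w\|/2,\,r_*\}.
\end{equation}
\end{itemize}
To verify \eqref{align}, first let $\|\xi\|>4r_*$. The left side is then at least $4r_*(\|\xi\|-r_*)-r_*\|w\|\geqslant r_*\|w\|$. Now let $\|\xi\|\leqslant4r_*$. For $l=0$, the left side equals $\|w\|^2$. For $l\geqslant1$, coordinate $i$ contributes $w_i^2$ if $|\xi_i|\leqslant3h_l$. Otherwise $|w_i|\geqslant2h_l$, and it contributes at least $w_i^2-h_l|w_i|\geqslant w_i^2/2$.

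The variable of $F_z$ is $x=(y_0,\dots,y_{m-1},v_1,\dots,v_T)$, where $y_l\in\R^{K_l}$ and $v_j\in\R^{K_m}$. Its dimension is at most $2K_0+TK_m=3B\ell_0$. Put
\[
\lambda_l=(1+\min\{l,m-l\})^{-2},\qquad\xi_l=y_l/\lambda_l\quad(l<m).
\]
Then $\lambda_0=\lambda_m=1$, $\sum_l\lambda_l\leqslant4$ and $1/\lambda_l\leqslant4m^2$. Consecutive weights are within a factor $4$ of each other.

Writing $\xi_m=v$, define the potential of one task by
\begin{align*}
S_\theta(y,v)={}&-\ip{\Gamma_0(\xi_0)}{u_0(\theta)}+A_1\sum_{l<m}\lambda_lW_{l,\theta}(\xi_l)\\
&-\sum_{l<m}\lambda_{l+1}Q_{l,\theta}(\xi_l)\,I_l(\xi_l,\xi_{l+1}).
\end{align*}
To select the first unfinished task, fix a smooth nonincreasing $\vartheta$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. Set
\begin{gather*}
b_j=1-Q_{m,z_j}(v_j),\qquad s_j=b_1^2+\dots+b_j^2,\quad s_0=0,\\
\varpi_j=\vartheta(s_{j-1})-\vartheta(s_j).
\end{gather*}
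The weights $\varpi_j$ are nonnegative and sum to at most $1$. Finally, let
\begin{align*}
F_z(x)={}&\sum_{l<m}\lambda_lH(\xi_l)+\sum_{j=1}^T\big[H(v_j)+A_2W_{m,z_j}(v_j)\big]\\
&+\sum_{j=1}^T\varpi_jS_{z_j}(y,v_j),\\
U_j(x)={}&\{\theta\in V:\ \|u_m(\theta)-v_j\|\leqslant1/4\}.
\end{align*}
The absolute constants $A_1$ and $A_2$ are chosen below, in that order.

Each $U_j(x)$ is acyclic. Otherwise it would contain a path with $\ell_m$ edges. By Lemma~\ref{lem_graph}(b), the endpoints of that path have encodings at distance at least $\sqrt{1-\kappa}>1/2$, which is impossible.

\subsection{Proof of Proposition~\ref{pro_family}}
\emph{Parts (i) and (ii).} Each register occurs in a bounded number of terms of $S_\theta$. Lemma~\ref{lem_well}(a) and the properties above therefore give
\begin{equation}\label{S_bound}
|S_\theta|_0\leqslant C,\qquad\|\nabla_vS_\theta\|\leqslant C,\qquad\|S_\theta\|_*\leqslant Cm^2,
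\end{equation}
and, for adjacent $\theta,\theta'$,
\begin{equation}\label{S_diff}
\|S_\theta-S_{\theta'}\|_*\leqslant C/\sqrt{\ell_0}+Cm^2/\ell_m .
\end{equation}

Consider $b\mapsto\varpi$ as a map from $[0,1]^T$ with the Euclidean norm to $\R^T$ with the $1$-norm. We claim that its derivatives of order at most three are bounded by $C$. Write $\varpi_j=b_j^2g_j(b)$, where
\[
g_j(b)=-\int_0^1\vartheta'(s_{j-1}+tb_j^2)\,dt .
\]
The function $g_j$ and its derivatives vanish unless $s_{j-1}<1$. In that case $s_j\leqslant2$, so they are bounded by $C$. For unit vectors $p,p'$, the sum of $b_j^2+|b_jp_j|+|p_jp_j'|$ over these indices $j$ is at most $5$. The product rule proves the claim.

Each $b_j$ depends only on $v_j$. Hence $v\mapsto b$ has first and second derivatives bounded by $C$. When $z$ is replaced by a close tuple, this map and its first two derivatives change by at most $C\sqrt T/\ell_m$. By the claim and the chain rule, the same two statements hold for $v\mapsto\varpi$ in the $1$-norm. The gradient and Hessian of $\sum_jW_{m,z_j}(v_j)$ also change by at most $C\sqrt T/\ell_m$.

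Combining these facts with \eqref{S_bound} proves (i). Using \eqref{S_diff} as well, we get, for close $z,z'$,
\[
\max\{|F_z-F_{z'}|_1,|F_z-F_{z'}|_2\}\leqslant\frac{C}{\sqrt{\ell_0}}+\frac{Cm^2\sqrt T}{\ell_m}.
\]
Since $\ell_m=\ell_0/T$ and $\ell_0\geqslant T^3m^4$, this proves (ii).

\emph{Part (iii).} Let $c_0=r_2/4$ and suppose $\|\nabla F_z(x)\|\leqslant c_0$. Call a register \emph{in} if it is within $r_1$ of its target, and \emph{out} if it is at distance at least $r_2$. The target of $v_j$ is $u_m(z_j)$.

Apart from $A_2\nabla W_{m,z_j}$, the terms of $\nabla_{v_j}F_z$ have total norm bounded by a constant that depends on $A_1$ but not on $A_2$. This follows from the first two bounds in \eqref{S_bound} and the derivative bound for $\varpi$. Choose $A_2$ so that $A_2r_1^7/2$ exceeds this constant by $1$. By Lemma~\ref{lem_well}(b), every $v_j$ is then in or out.

Suppose that some $v_j$ is out. Take the first such $j$, and write $\theta=z_j$ and $\xi_m=v_j$. Then $\varpi_j=1$ and all other weights vanish. Give $\xi_l$ the target $u_l(\theta)$, and put
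\[
p_0=u_0(\theta),\qquad p_l=Q_{l-1,\theta}(\xi_{l-1})\,D_{l-1}(\xi_{l-1})\quad(l\geqslant1).
\]
For $l<m$,
\begin{equation}\label{grad_y}
\begin{aligned}
\nabla_{y_l}F_z={}&\nabla H(\xi_l)-\Gamma_l'(\xi_l)p_l+A_1\nabla W_{l,\theta}(\xi_l)\\
&-\frac{\lambda_{l+1}}{\lambda_l}\nabla_{\xi_l}\big(Q_{l,\theta}I_l\big).
\end{aligned}
\end{equation}
The terms not involving $A_1$ have total norm at most an absolute constant. Choose $A_1$ so that $A_1r_1^7/2$ exceeds it by $1$. Then every $\xi_l$ is in or out.

At an out register, $Q_{l,\theta}$ attains its minimum $0$, so its gradient vanishes too. The last term of \eqref{grad_y} is therefore zero there. For the same reason,
\[
\nabla_{v_j}F_z=\nabla H(\xi_m)-\Gamma_m'(\xi_m)p_m+A_2\nabla W_{m,\theta}(\xi_m).
\]
Let $l\leqslant m$ be the first index for which $\xi_l$ is out, and put $w=\xi_l-u_l(\theta)$. Either $l=0$ or the previous register is in, so $\|p_l-u_l(\theta)\|\leqslant8r_1$. By \eqref{align} and Lemma~\ref{lem_well}(b), the gradient with respect to this register has component at least
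\[
r_2/2-8r_1>r_2/4=c_0
\]
in the direction $w/\|w\|$. This is a contradiction.

Hence every $v_j$ is in. Since $r_1+\ell_m^{-1/2}\leqslant1/4$, the set $U_j(x)$ contains $z_j$ and its neighbors. This proves (iii). \hfill$\square$

\end{document}
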